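# Larger Alphabets Restore Computability in Two-Agent Decentralized Observation Exactly up to XOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized observation, two agents watch a finite-state plant. Each sends one symbol to a memoryless fusion center, which must determine whether the current string lies in a regular language. Yin proved that the existence of suitable local decision maps is undecidable for the exclusive-or (XOR) fusion rule. Such maps are arbitrary functions and may exist without being computable. This paper asks whether agents that must run programs can compensate by using more symbols, and answers the question for every two-agent rule over finite alphabets. View the rule as a matrix and delete constant rows and columns as long as possible. If what remains is empty, or is XOR up to repeated rows and columns, then every instance solvable under the rule has a polynomial-space solution under a rule with at most two more symbols per agent. For XOR itself, four symbols per agent suffice and three do not. Under every other rule, one fixed instance is solvable, yet it has no computable solution under any fusion rule over finite alphabets. The classification extends to fault diagnosis and to supervisory control with shared controllable events. It fails for fault prognosis, where even XOR cannot be repaired.

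## I. Introduction

### A. Background

A decentralized architecture specifies which symbols the local agents may send and how a fusion center combines them. The theory of discrete-event systems usually asks whether there exist local decision maps that achieve a specification in a given architecture. For the classical architectures, existence comes with a construction [2], [3].

Yin [1] recently proposed treating the fusion rule as an arbitrary finite table, and showed that existence is undecidable already for XOR. In his reduction, each agent tests whether its observation belongs to a congruence class of a Thue system. This test need not be computable. An instance can therefore be solvable although no agent could carry out the solution.

This suggests a trade between communication and computation:

> *Suppose that agents with unlimited computing power can solve an instance under a rule $F$. Can agents that run ordinary programs solve it, if they are given a larger finite alphabet and a new fusion rule?*

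### B. Existing Results and Open Challenges

Besides [1], undecidability is known when the agents send their entire observations [4]. Ritsuka and Rudie [5] compare fusion rules by morphisms between their tables, with no restriction on the local maps.

Related questions have been studied for automatic structures, whose relations are read synchronously by finite automata. Cuvelier and Morvan [6] proved that the homomorphism problem into a fixed finite target is decidable exactly when the target has finite duality. This is also exactly when the existence of a homomorphism implies that of a finite-state one. Barceló, Figueira and Morvan [7] proved that automatic graphs with a finite-state 2-coloring cannot be recursively separated from those with no finite coloring. These results concern deciding existence and finite-state solutions. They do not say whether a solvable instance has a computable solution over a larger alphabet.

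Computable graph theory offers precedents in both directions. Bean [8] constructed a computable 3-colorable graph with no computable finite coloring, and bipartite examples exist as well [9]. Schmerl [10] showed that $2k-1$ colors suffice to color a $k$-colorable graph computably, provided its neighborhoods are finite and can be listed. Neither result settles our question. An observation of one agent may be compatible with infinitely many observations of the other, while an arbitrary computable graph need not come from a finite-state plant.

### C. Main Result

We determine, for two agents and finite alphabets, exactly which rules can be repaired by extra symbols. The answer depends only on the *kernel* of the rule, which is what remains after repeatedly deleting constant rows and columns.

If the kernel is XOR, two more symbols per agent suffice. In particular, one polynomial-space algorithm solves every XOR-solvable instance with two-bit messages, although the one-bit solutions may all be noncomputable. We also characterize all rules that can replace XOR in this way.

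If the kernel is nonempty and is not XOR up to repetitions, no finite number of symbols suffices. This already happens when the fusion center tests two ternary symbols for equality. A single instance proves the failure for all such rules.

The proofs adapt several known ideas.

- The algorithm changes partial solutions across buffer layers, as in [10] and [11].
- The negative result uses an adversary in the tradition of [8] and [12], and the line-digraph coloring argument of [13].
- It also shifts a list of machine configurations by one step and measures the correct initial segment, a device used in [7].

The main new step is an adversary whose edges can be checked by the same finite automaton that performs this shift.

### D. Organization

Section II formulates the problem and states the theorems. Section III collects the tools. Section IV treats XOR and the rules that reduce to it. Section V constructs the hard instance, and Section VI proves its properties. Section VII considers control, diagnosis, prognosis and three agents. Section VIII concludes.

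## II. Computable Decentralized Observation Problem

An *instance* $\mathcal P=(G,\Sigma_1,\Sigma_2,K)$ consists of a deterministic finite automaton $G$, observable event sets $\Sigma_1,\Sigma_2$ with natural projections $P_1,P_2$, and a language $K\subseteq\mathcal L(G)$ given by marked states. It determines two relations

$$R_1=\{(P_1(s),P_2(s)) : s\in K\},\qquad R_0=\{(P_1(s),P_2(s)) : s\in\mathcal L(G)\setminus K\}.$$

A *rule* is a map $F:\Delta_1\times\Delta_2\to\{0,1\}$, where $\Delta_1,\Delta_2$ are finite and nonempty. We regard it as a matrix with rows $\Delta_1$ and columns $\Delta_2$. An *$F$-solution* is a pair of maps $S_i:\Sigma_i^*\to\Delta_i$ such that

$$F(S_1(u),S_2(v))=b\qquad\text{for all } b\in\{0,1\},\ (u,v)\in R_b. \tag{1}$$

The instance is *$F$-solvable* if such maps exist. A solution is *computable* if both maps are, and *finite-state* if the preimage of every symbol is regular.

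**Problem 1 (Computable Replacement).** Say that a rule $E$ *replaces* $F$ if every $F$-solvable instance has a computable $E$-solution. Which rules have a replacement, and how large must it be?

We say that $E$ replaces $F$ *in polynomial space* if one algorithm, given $\mathcal P$, $i$ and $u$, outputs a symbol $S_i(u)$ in space polynomial in its input, and $(S_1,S_2)$ is an $E$-solution whenever $\mathcal P$ is $F$-solvable.

Call a nonempty submatrix *ambiguous* if it has no constant row and no constant column. Uniting the rows and the columns of two ambiguous submatrices gives another one. The *kernel* of $F$ is its largest ambiguous submatrix, or is empty if there is none. Repeated deletion of constant rows and columns computes it.

Let $\kappa(F)$ be the number of distinct rows of the kernel. Clearly $\kappa(F)\ne1$. If $\kappa(F)=2$, the two rows are complementary and nonconstant. On the kernel we then have

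$$F(a,b)=\alpha(a)\oplus\beta(b) \tag{2}$$

for some maps $\alpha,\beta$ onto $\{0,1\}$.

**Theorem 1.** *A rule $F$ has a replacement if and only if $\kappa(F)\le2$. More precisely:*

*(a) If $\kappa(F)=0$, every $F$-solvable instance has a finite-state $F$-solution.*

*(b) If $\kappa(F)=2$, some rule with at most two more symbols per agent replaces $F$ in polynomial space. However, $F$ does not replace itself, and some $F$-solvable instance has no finite-state solution under any rule.*

*(c) If $\kappa(F)\ge3$, no rule replaces $F$.*

Part (a) is in the spirit of [3] and [6] and is included for completeness.

To describe the replacements of XOR, define the *frame graph* of a rule $E$. Its vertices are the *row frames* $(a_0,a_1)\in\Delta_1^2$ and the *column frames* $(b_0,b_1)\in\Delta_2^2$. A row frame and a column frame are adjacent if

$$E(a_x,b_y)=x\oplus y\qquad\text{for all }x,y\in\{0,1\}.$$

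The *reversal* $\bar\psi$ of a frame $\psi$ exchanges its two entries. Reversal preserves adjacency. We call $E$ *twisted* if a walk of positive length joins some frame to its reversal.

For example, on $\mathbb Z_4\times\mathbb Z_4$ let

$$E_4(a,b)=1\iff a-b\in\{2,3\}.$$

This rule is twisted, as shown by the walk

$$(0,2)_{\rm row},\ (0,2)_{\rm col},\ (1,3)_{\rm row},\ (1,3)_{\rm col},\ (2,0)_{\rm row}.$$

**Theorem 2.** *Every twisted rule replaces XOR in polynomial space. One XOR-solvable instance has no computable solution under any rule that is not twisted. The minimal alphabet sizes $(|\Delta_1|,|\Delta_2|)$ of twisted rules are $(4,4)$, $(3,6)$ and $(6,3)$.*

Let $\varphi_n$ be the $n$th partial computable function. A total function $f:\mathbb N\to\mathbb N$ is *diagonally noncomputable* (DNC) if $f(n)\ne\varphi_n(n)$ whenever the latter is defined. No computable function is DNC, so the next theorem implies Theorem 1(c).

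**Theorem 3.** *There is an instance $\mathcal P_*$ that is $F$-solvable for every rule with $\kappa(F)\ge3$ and has the following property. In any solution of $\mathcal P_*$, under any fusion function, a local map with finite range computes a bounded DNC function. This holds even if the other agent uses an infinite alphabet.*

**Remark 1 (Examples).** Conjunction and disjunction have $\kappa=0$. Equality of symbols from an alphabet of size $k\ge2$ has $\kappa=k$. The rule that tests whether two subsets of a $k$-element set intersect has $\kappa=2$ for $k=2$ and $\kappa\ge3$ for $k\ge3$, although it is monotone under inclusion.

**Remark 2 (Comparison with existing undecidability results).** Theorem 2 is consistent with [1] and [7]. The algorithm does not decide whether the instance is XOR-solvable. It always produces local decisions, and they are correct whenever the instance is XOR-solvable.

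## III. Rational Relations and Machines

### A. Rational Relations

A *transducer* is a nondeterministic finite automaton with two tapes. We normalize it so that each transition carries exactly one letter, on one of the tapes. The accepted relations are called *rational*. They are closed under union, inversion, composition and restriction to regular sets, and they include morphisms [14].

Transducers for the relations $R_0,R_1$ of an instance can be obtained from $G$ in polynomial time. Conversely, (1) makes sense for any pair of rational relations, and every such pair is represented by a plant.

**Lemma 1.** *For every pair $(R_0,R_1)$ of rational relations there is an instance with an end marker $\#$ such that the following holds. If $(S_1,S_2)$ solves the instance, then the maps $u\mapsto S_i(u\#)$ solve the pair under the same fusion function. If $F$ is nonconstant and the pair is $F$-solvable, then so is the instance.*

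*Proof.* Take disjoint transducers for $R_0$ and $R_1$, with disjoint alphabets on the two tapes. Agent $i$ observes the letters of tape $i$ and $\#$. Precede each transition by its own unobservable event. Use further distinct unobservable events to enter the initial states from a new initial state. From the final states of the transducer for $R_b$, add a $\#$-transition to a terminal state, marked exactly when $b=1$. The resulting plant is deterministic.

Strings ending in $\#$ impose exactly the constraints (1) on the observations $u\#$ and $v\#$. All other strings are unmarked, and neither agent has seen $\#$. On these, the agents send a fixed pair of symbols with fused value $0$. ∎

We therefore prove all results for pairs of rational relations. The lemma holds in the same way for three tapes and three agents.

### B. Machines

Following Post [15], we present a Turing machine by a finite set of rewriting rules, which we call *instructions*. A configuration is a word with exactly one state letter, and each side of an instruction has exactly one state letter. The state letter fixes the position of the replacement. Hence each instruction $\tau$ defines a rational **partial injection** $c\mapsto\tau(c)$ on configurations. This holds for nondeterministic machines too.

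We use the standard fact that no computable set separates

$$J_0=\{n:\varphi_n(n)=0\}\quad\text{from}\quad J_1=\{n:\varphi_n(n)=1\}.$$

## IV. Computable Decisions for XOR

We first prove the three claims of Theorem 2, and then deduce Theorem 1(a) and (b).

### A. Sufficiency: Twisted Rules Replace XOR

The *observation graph* has vertex set $\Sigma_1^*\sqcup\Sigma_2^*$ and an edge labeled $b$ for each pair in $R_b$. The *parity* of a walk is the XOR of its labels. An XOR-solution is a map $q$ with $q(u)\oplus q(v)=b$ on every edge labeled $b$.

The plan is to compute XOR-solutions on an increasing sequence of regions. Two consecutive solutions may be complementary on some components. A twist lets the agents pass from one to the other gradually.

**Lemma 2.** *Given the transducers, two vertices, a bit $b$ and an integer $t$ in unary, one can decide in polynomial space whether a walk of length at most $t$ and parity $b$ joins the vertices.*

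*Proof.* Guess the length $\ell\le t$ and the labels. Simulate the composition of the corresponding $\ell$ transducers, inverted alternately. Each letter of an intermediate word is guessed and consumed at once by the two transducers that share it. Only $\ell$ states and two input positions are stored. Savitch's theorem [16] removes the nondeterminism. ∎

For $w\in\Sigma_i^*$ let $\lambda(w)=2|w|+i-1$. With $d$ the graph distance, define the *height*

$$h(u)=\min_w\{\lambda(w)+d(w,u)\}.$$

We have $h(u)\le2|u|+1$, so Lemma 2 computes $h$ in polynomial space. Heights are even for agent 1 and odd for agent 2. Adjacent vertices therefore have heights that differ by exactly one.

**Lemma 3.** *One can compute a bit $q_t(u)$ for each $u$ with $h(u)\le t$, in space polynomial in $t$, $|u|$ and the transducers, with the following property. If the pair is XOR-solvable, then $q_t(u)\oplus q_t(v)=b$ on every edge labeled $b$ whose ends have height at most $t$.*

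*Proof.* Call $w$ a *seed* if $\lambda(w)\le t$. There are finitely many seeds. Link two seeds if a walk of length at most $2t+1$ joins them.

If $h(u)\le t$, some seed lies within distance $t$ of $u$, and all such seeds lie in one component of the link graph. Let $r(u)$ be the lexicographically first seed of that component. For adjacent $u,v$ of height at most $t$, we have $r(u)=r(v)$.

Let $q_t(u)$ be the least parity of a walk from $r(u)$ to $u$ that consists of links followed by at most $t$ edges. A chain of links can be guessed one seed at a time. By Lemma 2 and Savitch's theorem, both $r(u)$ and $q_t(u)$ are computable in polynomial space.

If $q$ is any XOR-solution, then $q_t(u)=q(r(u))\oplus q(u)$. The claim follows. ∎

Now let $E$ be twisted, with a walk $\psi_0,\dots,\psi_m=\bar\psi_0$. The frame graph is bipartite, so $m$ is even. Setting $\psi_{j+m}=\bar\psi_j$ gives a closed walk indexed by $\mathbb Z_{2m}$. After shifting indices, the row frames have even indices.

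Put $p_k=q_{(k+1)m}$. For $h(u)=km+j$ with $0\le j<m$, define

$$\theta(u)=m\,p_k(u)+\begin{cases}j&\text{if }p_k(u)\ne p_{k+1}(u),\\ j\bmod2&\text{if }p_k(u)=p_{k+1}(u)\end{cases}\pmod{2m}. \tag{3}$$

On observing $u$, the agent sends entry $0$ of the frame $\psi_{\theta(u)}$. This symbol belongs to its alphabet, since $\theta(u)\equiv h(u)\pmod 2$. The computation takes polynomial space.

Suppose the pair is XOR-solvable. Formula (3) is also valid for $j=m$, because both cases then give $m\,p_{k+1}(u)$. Let $(u,v)\in R_b$, and choose $k$ such that both heights lie in $[km,(k+1)m]$. By Lemma 3,

$$p_k(u)\oplus p_k(v)=b=p_{k+1}(u)\oplus p_{k+1}(v).$$

Thus the same case of (3) applies to $u$ and $v$. Their values of $j$ differ by one, so

$$\theta(v)-mb=\theta(u)\pm1\pmod{2m}.$$

The frames $\psi_{\theta(u)}$ and $\psi_{\theta(v)-mb}$ are therefore adjacent. Agent 1 sends entry $0$ of the former, and agent 2 sends entry $b$ of the latter. The fused decision is $0\oplus b=b$, as required.

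### B. Necessity: Every Replacement of XOR Is Twisted

We start from a variant of the reduction in [1]. Take a deterministic machine with distinct halting configurations $z_0,z_1$ that reaches $z_i$ on every input in $J_i$. Let $\vdash$ be its one-step relation, and put

$$B_0=\{(c,c):c\text{ a configuration}\}\cup{\vdash},\qquad B_1=\{(z_0,z_1)\}.$$

This pair is XOR-solvable: each agent reports whether its configuration eventually reaches $z_1$. In any XOR-solution, the two maps agree on configurations, are constant along computations, and distinguish $z_0$ from $z_1$. They therefore separate $J_0$ from $J_1$ and are not computable.

Append a bit to each observation by setting

$$R_e=\{(ux,vy):\ b,x,y\in\{0,1\},\ (u,v)\in B_b,\ b\oplus x\oplus y=e\}.$$

If $q$ is an XOR-solution of $(B_0,B_1)$, then $ux\mapsto q(u)\oplus x$ is an XOR-solution of $(R_0,R_1)$.

Suppose that $(R_0,R_1)$ has a computable $E$-solution. Assign to $u$ the frame $\psi(u)=(S_i(u0),S_i(u1))$, where $i$ is the agent observing $u$. Then $\psi(u)$ is adjacent to $\psi(v)$ when $(u,v)\in B_0$, and to the reversal of $\psi(v)$ when $(u,v)\in B_1$.

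If $E$ is not twisted, reversal pairs off the components of the frame graph that contain an edge. Label the two members of each pair $0$ and $1$, and label isolated frames $0$. The label of $\psi(u)$ is then a computable XOR-solution of $(B_0,B_1)$, a contradiction.

### C. Minimal Alphabets

Let $E$ have at most three rows. The neighbors of a column frame form a set $X\times Y$, where $X$ and $Y$ are the rows on which its two columns read $(0,1)$ and $(1,0)$, respectively.

Suppose the frame has two distinct neighbors. Then there are exactly three rows, $X$ and $Y$ partition them, and one part is a singleton $\{a\}$. The two columns are the indicator vector of $a$ and its complement. The two neighbors contain $a$ in the same position, and we call the move between them a *pivot at $a$*.

The possible pivots arrange the six row frames with distinct entries in the cycle

$$12,\ 13,\ 23,\ 21,\ 31,\ 32,$$

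whose edges are pivots at $1,3,2,1,3,2$. Reversal is the antipodal map of this cycle. A twist must therefore pivot at all three rows, which requires all six nonconstant columns. Conversely, these six columns provide every pivot.

So a twisted rule with at most three rows has exactly three rows and at least six columns, and size $(3,6)$ is attained. The same holds after transposition, and $E_4$ has size $(4,4)$. This completes the proof of Theorem 2. ∎

### D. Proof of Theorem 1(a) and (b)

Suppose that $F$ is nonconstant and has a row $a$ with constant value $b$. Let $F'$ be $F$ without this row. Given $(R_0,R_1)$, let $U$ be the regular set of first components of $R_{1-b}$, and put

$$R'_e=R_e\cap(U\times\Sigma_2^*).$$

An $F$-solution never sends $a$ on $U$. Hence $(R'_0,R'_1)$ is $F'$-solvable whenever $(R_0,R_1)$ is $F$-solvable.

Conversely, take a solution of $(R'_0,R'_1)$ under any rule. Add a row of constant value $b$ to that rule, and let agent 1 send it outside $U$. This solves $(R_0,R_1)$. Constant columns are treated symmetrically.

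Repeat the deletion until the matrix is constant or ambiguous. Each step enlarges the transducers polynomially, and the number of steps depends only on $F$.

If $\kappa(F)=0$, the final matrix is constant, so constant maps solve the final pair whenever it is solvable. Restoring the rows and columns in reverse order rebuilds $F$ and adds only tests of membership in regular sets. This proves (a).

If $\kappa(F)=2$, the final matrix is the kernel. By (2), the final pair is XOR-solvable whenever the original pair is $F$-solvable. Solve it under $E_4$ by Theorem 2, and restore the deleted rows and columns. The kernel has at least two rows and two columns, so each alphabet grows by at most two symbols.

It remains to prove the negative claims in (b). By (2), every XOR-solvable instance is $F$-solvable. Each edge of the frame graph of $F$ describes an ambiguous submatrix and so lies in the kernel. The value of $\alpha$ or $\beta$ on entry $0$ of a frame is therefore preserved along edges, and is changed by reversal of a nonisolated frame. Hence $F$ is not twisted, and by Theorem 2 it does not replace itself.

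Finally, let

$$R_0=\{(a^n,a^n):n\ge1\},\qquad R_1=\{(a^{2n},a^n):n\ge1\}.$$

The parity of the exponent of $2$ in $n$ gives an XOR-solution. Under any rule, a solution satisfies $S_1(a^n)\ne S_1(a^{2n})$ for all $n\ge1$. A finite-state map is ultimately periodic on $a^*$ and violates this for a large multiple $n$ of its period. ∎

## V. Construction of the Instance $\mathcal P_*$

A digraph is *rational* if its vertices form a regular language and its arcs form a rational relation. It is *backward finite* if the in-neighbors of each vertex form a finite list that can be computed from the vertex. A *coloring* gives different values to the two ends of each arc. It is *finite* if its range is finite.

We first build a rational digraph $D$ and then turn it into a plant.

### A. The Machine and Its Traces

Let $M$ be the following machine, with initial configuration $c_0$. Each of its instructions prints at most one of the symbols $0,1,\diamond$.

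1. It guesses a nonempty tuple $p=(n_1,\dots,n_k)$ of natural numbers, with exactly one run for each tuple. It then prints its first symbol, $\diamond$. From here on it is deterministic.
2. For $j=1,\dots,k$ in turn, it simulates $\varphi_{n_j}(n_j)$. If the result is the code $\langle a,b\rangle$ of two distinct positive integers, it prints $0^a1^b\diamond$ and continues. We then say that it *prints the pair* $(a,b)$. Otherwise it prints nothing further.

A *trace* is a word

$$x=\tau_1c_1\tau_2c_2\cdots\tau_mc_m,$$

where the $\tau_i$ are letters naming instructions, the $c_i$ are arbitrary configurations, and $\tau_m$ prints $\diamond$. Traces form a regular language.

An index $i$ is a *defect* of $x$ if $\tau_i(c_{i-1})$ is undefined or differs from $c_i$. A trace without defects is *genuine*. For any other trace, $\operatorname{def}(x)$ denotes the least defect.

For a second trace $y$, write $x\triangleright y$ if $y=\tau_1d_1\cdots\tau_nd_n$ with $n>m$, the first $m$ instructions are those of $x$, and

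$$d_i=\tau_i(c_{i-1})\qquad(1\le i\le m+1). \tag{4}$$

### B. The Digraph

A vertex of $D$ is a pair $(x,\gamma)$, where $x$ is a trace and $\gamma$ is a finite, possibly empty, sequence of positive integers, called the *tail*. It is written as the word $x\star1^{\gamma_1}\star\cdots\star1^{\gamma_l}$. The vertex is *genuine* if $x$ is.

There is an arc $(x,\gamma)\to(y,\gamma')$ if the following three conditions hold for some $r\ge1$ and some positive integers $a_i,b_i$:

- $x\triangleright y$;
- the additional instructions $\tau_{m+1},\dots,\tau_n$ of $y$ print $0^{a_1}1^{b_1}\diamond\cdots0^{a_r}1^{b_r}\diamond$;
- $\gamma$ is the sequence $(b_1,a_2,\dots,a_r)$ followed by $\gamma'$.

**Lemma 4.** *$D$ is rational and backward finite.*

*Proof.* A transducer reads $(x,\gamma)$ and writes $(y,\gamma')$ in three phases, while checking the regular format conditions.

In the first phase it guesses $\tau_1$ and writes $\tau_1d_1$. For $i=1,\dots,m$, it reads $\tau_i$ and compares it with the last instruction written. It then guesses and writes $\tau_{i+1}$, and reads $c_i$ while writing $\tau_{i+1}(c_i)$.

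In the second phase it writes the rest of $y$ while reading the first $r$ entries of $\gamma$. It matches the first entry against the $1$s of the first printed pair. It matches each later entry against the $0$s of the corresponding pair. Since $\tau_{m+1}$ does not print $1$, all instructions involved in this matching are written during this phase.

In the third phase it copies the rest of the tail.

Finally, $(y,\gamma')$ and a choice of $m<n$ determine at most one in-neighbor. Indeed, (4) and injectivity determine $x$, and the printed pairs determine $\gamma$. This candidate can be computed and checked. ∎

### C. The Plant

Let $H$ be a rational digraph, and fix a transducer for its arcs. Each accepting run $e$, viewed as a word of transitions, describes an arc from $\operatorname{src}(e)$ to $\operatorname{tgt}(e)$. The *line digraph* $\partial H$ has these runs as vertices, with

$$e\to e'\iff\operatorname{tgt}(e)=\operatorname{src}(e').$$

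It is rational, because accepting runs form a regular language and $\operatorname{src},\operatorname{tgt}$ are morphisms.

We define $\mathcal P_*$ by applying Lemma 1 to

$$R_0=\{(\operatorname{src}(e),e)\},\qquad R_1=\{(\operatorname{tgt}(e),e)\}, \tag{5}$$

where $e$ ranges over the vertices of $\partial^3D$. Thus agent 2 observes an arc of $\partial^2D$, and agent 1 observes one end of it. The fusion center must say which end.

### D. Intuition of the Construction

The genuine vertices encode a game against a coloring. In each round, the pigeonhole principle gives two values $a,b$ for the next tail entry that the coloring treats identically. If $M$ prints this pair, the resulting arcs exclude one more color from later vertices. Yet the genuine part is bipartite: someone who knows which pairs $M$ will print can 2-color it.

A finite automaton cannot recognize genuine traces, so $D$ also contains fictitious plays of the game. These could destroy finite colorability. Condition (4) prevents this by moving the first defect one position along every arc, which makes the fictitious part bipartite as well.

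So $D$ is 4-colorable. Passing twice to the line digraph lowers this to three colors without making a computable coloring possible.

## VI. Detailed Proof of Noncomputability

We prove the two claims of Theorem 3 separately.

### (1) Solvability: $\mathcal P_*$ is $F$-solvable if $\kappa(F)\ge3$

**Lemma 5.** *Let $x\triangleright y$. If $x$ is genuine, it is a prefix of $y$. Otherwise $y$ is not genuine and $\operatorname{def}(y)=\operatorname{def}(x)+1$.*

*Proof.* The first claim follows from (4). For the second, let $i=\operatorname{def}(x)$ and put $d_0=c_0$. By (4), $d_l=c_l$ for $l<i$. Hence $d_l=\tau_l(d_{l-1})$ for $1\le l\le i$, and $y$ has no defect up to $i$.

Moreover, $d_i=\tau_i(c_{i-1})\ne c_i$ and $d_{i+1}=\tau_{i+1}(c_i)$. Since $\tau_{i+1}$ is injective, it cannot map $d_i$ to $d_{i+1}$. So $i+1$ is a defect of $y$. ∎

**Lemma 6.** *There is a map $z$ from the vertices of $D$ to $\{0,1\}$ that changes along every arc, except possibly arcs from a genuine to a nongenuine vertex. A directed walk contains at most one such arc.*

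*Proof.* For nongenuine $x$, put $z(x,\gamma)=\operatorname{def}(x)\bmod2$. By Lemma 5, every arc from such a vertex leads to a nongenuine vertex and changes $z$. This also proves the last claim.

For genuine $x$, the machine continues deterministically after $x$. Let $(a^x_1,b^x_1),(a^x_2,b^x_2),\dots$ be the pairs it goes on to print. Define $z(x,\gamma)$ as the parity of the number of indices $i$ for which $\gamma_i$ and $b^x_i$ both exist and are equal.

Consider an arc $(x,\gamma)\to(y,\gamma')$ between genuine vertices. The trace $y$ continues the computation $x$, so $b^y_i=b^x_{r+i}$, and $\gamma$ is $(b^x_1,a^x_2,\dots,a^x_r)$ followed by $\gamma'$. Since $a^x_i\ne b^x_i$, the count for $(x,\gamma)$ exceeds the count for $(y,\gamma')$ by exactly one. ∎

Let $\kappa(F)\ge3$. Identify each kernel row with the set of kernel columns in which it equals $1$. It suffices to assign a kernel row $S_1(w)$ to each vertex of $\partial^2D$ so that

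$$S_1(w')\not\subseteq S_1(w)\qquad\text{for every arc }w\to w'. \tag{6}$$

On a run describing this arc, agent 2 then sends a column in $S_1(w')\setminus S_1(w)$. This satisfies both relations in (5).

The kernel has two distinct rows $A,B$ that are minimal under inclusion. Otherwise one nonempty row would be contained in all rows, giving a constant column. Dually, it has two distinct maximal rows $A',B'$.

A vertex $w$ of $\partial^2D$ determines a directed walk $v_0v_1v_2$ in $D$. Each out-neighbor of $w$ determines a walk of the form $v_1v_2v_3$. Write $z_i=z(v_i)$.

**Case 1: some row $C\notin\{A,B\}$ does not contain $A\cup B$.** By symmetry, assume $B\not\subseteq C$. Put

$$S_1(w)=\begin{cases}A&\text{if }z_0z_1=01,\\ B&\text{if }z_1z_2=01,\\ C&\text{otherwise.}\end{cases} \tag{7}$$

The first two cases exclude each other. Along an arc, the target receives $A$ exactly when the source receives $B$.

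If both ends received $C$, the word $z_0z_1z_2z_3$ would contain no factor $01$. It would then change at most once in three steps, contrary to Lemma 6. The only possible transitions are therefore

$$A\to B,\qquad B\to A,\qquad A\to C,\qquad C\to B.$$

The first three satisfy (6) by minimality of $A$ and $B$. The last satisfies it because $B\not\subseteq C$.

**Case 2: every other row contains $A\cup B$.** A third row exists, so neither $A$ nor $B$ is maximal. Hence neither $A'$ nor $B'$ is contained in $A$ or in $B$.

If $v_0$ is genuine, let $S_1(w)$ be $A$ or $B$ according to $z_0$. Otherwise let it be $A'$ or $B'$ according to $z_0$. By Lemmas 5 and 6, each arc exchanges $A$ and $B$, exchanges $A'$ and $B'$, or leads from $\{A,B\}$ to $\{A',B'\}$. In each case (6) holds.

### (2) Noncomputability: a local map with finite range computes a bounded DNC function

**Lemma 7.** *Every finite coloring $\chi$ of $D$ computes a bounded DNC function.*

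*Proof.* Let $\chi$ use $k$ colors, and write $[N]=\{1,\dots,N\}$. For $j=k,k-1,\dots,1$, define

$$\Gamma_j=[N_{j+1}]\times\cdots\times[N_k],\qquad N_j=k^{|\Gamma_j|}+1,$$

where $\Gamma_k$ contains only the empty sequence.

For $p=(n_1,\dots,n_k)$ and $0\le j\le k$, let $x_j(p)$ be the genuine trace that guesses $p$ and ends at the $(j+1)$st printed $\diamond$, if it exists. This is a partial computable function of $j$ and $p$, and $x_0(p)$ always exists.

Suppose $x_{j-1}(p)$ exists. By the pigeonhole principle, there are distinct $a,b\in[N_j]$ with

$$\chi(x_{j-1}(p),a\gamma)=\chi(x_{j-1}(p),b\gamma)\qquad\text{for all }\gamma\in\Gamma_j. \tag{8}$$

Let $g_j(p)$ be the least code $\langle a,b\rangle$ of such a pair. The partial function $g_j$ is computable from $\chi$ and has finite range.

Call $p$ *$j$-correct* if $\varphi_{n_i}(n_i)$ and $g_i(p)$ are defined and equal for all $1\le i\le j$. This property is computably enumerable relative to $\chi$, and it implies that $x_j(p)$ exists.

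*No tuple is $k$-correct.* Suppose $p$ were, and write $g_j(p)=\langle a_j,b_j\rangle$. On guess $p$, the machine prints exactly these pairs. Put

$$v_j=\big(x_j(p),(a_{j+1},\dots,a_k)\big),\qquad 0\le j\le k.$$

Let $j<j'$. By (8), $v_j$ has the same color as

$$\big(x_j(p),(b_{j+1},a_{j+2},\dots,a_k)\big),$$

and this vertex has an arc to $v_{j'}$. So $v_0,\dots,v_k$ have $k+1$ distinct colors, a contradiction.

Now take the least $j$ for which there is a suffix $(n_{j+1},\dots,n_k)$ such that no $k$-tuple ending in it is $j$-correct. We have just shown that $j=k$ qualifies, and $j\ge1$ because every tuple is $0$-correct. Fix this suffix.

Given $n$, minimality of $j$ provides a $(j-1)$-correct tuple $p$ ending in $(n,n_{j+1},\dots,n_k)$. Search for one using $\chi$, and put $f(n)=g_j(p)$. Since $p$ is not $j$-correct, $\varphi_n(n)$ is undefined or differs from $f(n)$. Thus $f$ is a bounded DNC function computable from $\chi$. ∎

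The next lemma is an effective form of the argument in [13].

**Lemma 8.** *If $H$ is rational and backward finite, then so is $\partial H$. Moreover, every finite coloring of $\partial H$ computes a finite coloring of $H$.*

*Proof.* A run describing an arc $u\to v$ has length $|u|+|v|$. Hence the runs with target $v$ form a finite list computable from $v$. This proves the first claim.

Given a finite coloring $\chi$ of $\partial H$, put

$$\chi'(v)=\{\chi(e):\operatorname{tgt}(e)=v\}.$$

This map has finite range and is computable from $\chi$. If $e$ describes $u\to v$, then $\chi(e)\in\chi'(v)$. However, $\chi(e)\notin\chi'(u)$, since every run with target $u$ has an arc to $e$. So $\chi'$ is a coloring. ∎

Let $(S_1,S_2)$ solve (5) under any fusion function $E$. For every run $e$,

$$E(S_1(\operatorname{src}(e)),S_2(e))=0,\qquad E(S_1(\operatorname{tgt}(e)),S_2(e))=1.$$

Thus $S_1$ is a coloring of $\partial^2D$. If $\operatorname{tgt}(e)=\operatorname{src}(e')$, the same equations give $S_2(e)\ne S_2(e')$, so $S_2$ is a coloring of $\partial^3D$.

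If either map has finite range, it computes a finite coloring of $D$ by Lemmas 4 and 8. By Lemma 7, it computes a bounded DNC function. This proves Theorem 3 and completes the proof of Theorem 1. ∎

**Remark 3 (The instance is as hard as possible).** An oracle that computes a bounded DNC function computes a path through every infinite computable binary tree [17]. The solutions of a solvable instance under a given rule can be coded as the paths through such a tree. Hence any solution of $\mathcal P_*$ over finite alphabets computes an $F$-solution of every $F$-solvable instance, for every rule $F$.

**Remark 4 (Consequence for graph coloring).** Every bipartite rational digraph has a 3-coloring computable in polynomial space. To see this, take $R_0$ to be the identity and $R_1$ the arc relation, and apply Theorem 2 with the $3\times6$ rule; the map $S_1$ is the coloring. In contrast, $\partial^2D$ is 3-colorable by (7) and has no computable finite coloring. For rational digraphs, Bean's phenomenon therefore begins at exactly three colors.

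## VII. Control, Diagnosis, Prognosis, and Three Agents

We use the formulations of control, diagnosis and prognosis in [1, Sec. VI].

### A. Decentralized Supervisory Control and Fault Diagnosis

In control, the closed-loop language must equal a nonempty, regular, prefix-closed language $L_{\rm spec}\subseteq\mathcal L(G)$. In diagnosis, the fused decision must be $0$ on fault-free strings. For some delay bound $n$, it must be $1$ once $n$ events have followed a fault.

**Theorem 4.** *Theorems 1–3 hold for supervisory control when both supervisors control the same events. They also hold for fault diagnosis, where the algorithms are additionally given, in unary, a delay bound achievable under the original rule.*

*Proof.* For the positive statements, we express both problems by pairs of rational relations, as in [18]. Supervisors achieve $L_{\rm spec}$ exactly when it is controllable and, for each controllable event $\sigma$, they solve the following pair. The relation $R_1$ consists of the observations of strings $s$ with $s\sigma\in L_{\rm spec}$. The relation $R_0$ consists of those of strings $s\in L_{\rm spec}$ with $s\sigma\in\mathcal L(G)\setminus L_{\rm spec}$.

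Diagnosers with delay $n$ are exactly the solutions of the pair in which $R_0$ comes from the fault-free strings and $R_1$ from the strings with at least $n$ events after a fault. Section IV applies to all these pairs.

For the negative statements, we use the reductions of [1]. For control, append a new event $\sigma$, the only controllable one, to every string, and permit it exactly after strings of $K$. The decisions on $\sigma$ are then precisely the solutions of the observation instance.

For diagnosis, follow strings of $K$ by an unobservable fault, and all other strings by a harmless unobservable event. Then repeat an event $\mu$ that both agents observe. Diagnosers with delay $n$ yield the solution $u\mapsto S_i(u\mu^n)$. Conversely, a solution under a nonconstant rule yields diagnosers, which send a fixed pair with fused value $0$ until $\mu$ occurs and apply the solution afterwards. These translations preserve the rule, relative computability and the finite-state property. ∎

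### B. Decentralized Fault Prognosis

In prognosis, an alarm must be raised before each fault. It may be raised only when all sufficiently long extensions of the current string contain a fault. The agents may choose when to raise it, and this freedom changes the answer.

**Theorem 5.** *There is a plant that has two-agent prognosers under XOR, but has no computable prognosers under any rule.*

*Proof.* Let $L$ and $K$ be the plant language and the specification of $\mathcal P_*$. Add an unobservable fault $\sigma_F$ and events $\mu,\nu$ observed by both agents. The new plant generates the prefix closure of

$$L\nu^*\ \cup\ (L\setminus K)\mu\mu\nu^*\ \cup\ K\mu\mu\sigma_F\nu^*.$$

The only fault-free strings at which an alarm is allowed are $s\mu$ and $s\mu\mu$ with $s\in K$. For each $s\in K$, an alarm is required at one of these two.

The rule that tests two elements of $\{0,1\}^2$ for inequality has $\kappa=4$, so it solves $\mathcal P_*$. Let each agent send the first bit of its symbol after $\mu$, the second bit after $\mu\mu$, and $0$ on all other observations. These are prognosers under XOR.

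Conversely, prognosers $S_1,S_2$ under a rule $E$ give maps $u\mapsto(S_i(u\mu),S_i(u\mu\mu))$. They solve $\mathcal P_*$ under the rule

$$((a,a'),(b,b'))\mapsto E(a,b)\vee E(a',b').$$

By Theorem 3, they are not computable. ∎

### C. Three Agents

With three agents, both outcomes occur already for one-bit rules.

**Theorem 6.** *Three-agent parity has no replacement. Three-agent majority is replaced by the rule on $\{0,1,2,3\}^3$ that tests whether the sum is at least $5$.*

*Proof for parity.* Take a machine that guesses $n,n'$ and prints $0^n1^{n'}$. It then prints $\diamond$ if and when it verifies that $n\in J_0$ and $n'\in J_1$.

Consider its traces $x=\tau_1c_1\cdots\tau_mc_m$ whose instructions print a word $0^n1^{n'}\diamond$. Let $x^+$ result from replacing each $c_i$ by $\tau_i(c_{i-1})$, if all of these are defined. As in Lemma 4, the relations

$$R_0=\{(x,x,a^n)\},\qquad R_1=\{(x,x^+,a^{n'})\}$$

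are rational.

For genuine $x$ we have $x^+=x$. Every solution under any rule therefore satisfies $S_3(a^n)\ne S_3(a^{n'})$ for all $n\in J_0$ and $n'\in J_1$. A computable $S_3$ with finite range would separate these sets.

To solve the pair under parity, let $S_3(a^n)=1$ exactly when $n\in J_1$. Put $\beta(x)=1\oplus S_3(a^n)\oplus S_3(a^{n'})$, which depends only on the instructions of $x$.

If $\beta(x)=1$, these instructions cannot all be executed in sequence from $c_0$, so $x$ has a first defect $i$. If moreover $x^+$ exists, then $\tau_1,\dots,\tau_i$ can be executed. Thus $i<m$, and $\operatorname{def}(x^+)=i+1$ as in Lemma 5.

Set $S_2(x)=\operatorname{def}(x)\bmod2$ if $\beta(x)=1$, and $S_2(x)=0$ otherwise. Then $S_2(x)\oplus S_2(x^+)=\beta(x)$ whenever $x^+$ exists. With $S_1(x)=S_2(x)\oplus S_3(a^n)$, both relations are satisfied.

*Proof for majority.* Consider an instance solvable under majority. A *literal* is a pair $(u,b)$ of an observation and a bit, and its negation is $(u,1-b)$. For $(u_1,u_2,u_3)\in R_b$ and $i\ne j$, draw an arc

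$$(u_i,1-b)\to(u_j,b).$$

Reversing an arc and negating both ends gives another arc. The literals chosen by a solution are closed under arcs. As in Lemma 2, one can decide whether the directed distance $d$ between two literals is at most a given number.

Enumerate the observations of all agents as $w_1,w_2,\dots$, and put $r_t=2^{t+5}$. Compute a literal $\ell_t$ of $w_t$ whose distance to its negation exceeds $2r_t$. One exists, namely the literal chosen by a solution. By the symmetry of the arcs, no observation has both its literals within distance $r_t$ of $\ell_t$.

We use random radii, as in low-diameter decompositions [19]. Choose $\rho_t\in\{0,\dots,r_t-1\}$ uniformly and independently. For each $u$, take the first $t$ such that a literal $(u,b)$ lies within distance $\rho_t$ of $\ell_t$, and give $u$ the bit $b$. For $u=w_n$, this happens at some $t\le n$. The probability $\pi(u)$ that $u$ receives $1$ is therefore a rational number computable from $u$.

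Suppose that $(u_1,u_2,u_3)\in R_b$ receives the wrong majority. Then some $u_i$ receives $1-b$ at a stage $t$, and another $u_j$ receives $1-b$ no earlier. If $d(\ell_t,(u_i,1-b))<\rho_t$, then $u_j$ would receive $b$ at stage $t$. Hence this distance equals $\rho_t$. By a union bound over $i$ and $t$, the wrong majority has probability at most $3\sum_t1/r_t=3/32$.

It follows that $\sum_i\pi(u_i)\ge58/32$ if $b=1$, and $\sum_i\pi(u_i)\le38/32$ if $b=0$. Each agent now deterministically sends $\min\{\lfloor4\pi(u)\rfloor,3\}$, which lies between $4\pi(u)-1$ and $4\pi(u)$. The sum of the three symbols is an integer. It is at least $17/4$ if $b=1$ and at most $19/4$ if $b=0$. So it is at least $5$ exactly when $b=1$. ∎

## VIII. Conclusion

For two-agent decentralized observation, a larger finite alphabet restores computability on all solvable instances exactly when the kernel of the fusion rule is empty or is XOR up to repetitions. XOR thus has an intermediate position. Its solvability problem is undecidable, yet one algorithm solves all its solvable instances with one more bit per agent. For any larger kernel, solvability does not guarantee a computable solution over any finite alphabet.

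Three questions remain open. We do not know whether polynomial space in Theorem 2 can be improved to polynomial time with a larger alphabet. Our construction of $\mathcal P_*$ lets the two observations drift apart without bound, and we do not know whether a synchronous example exists. Finally, Theorem 6 settles only two rules for three agents, and a classification for three or more agents is still missing.
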